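# Quantum Gaussian process regression from a geometric sum of Grover iterates

Claude

*Autonomous unpublished manuscript*

Chen *et al.* gave a quantum algorithm that estimates the predictive mean and variance of a Gaussian process with squared exponential kernel, starting from the raw data and known bounds on the spectrum of the covariance matrix. This paper gives a short proof of their runtime bound, in the same setting, by means of a simpler circuit. The iterates of a product of two reflections obey a three-term recurrence, and their geometric sum telescopes to the vector of regression weights. Each predictor is then obtained by amplitude estimation of a single Hadamard test. No Hamiltonian simulation, eigenvalue inversion, postselection, or quantum random access memory is used.

## I. INTRODUCTION

Learning from data often comes down to linear algebra on very large matrices. Since the linear-system algorithm of Harrow, Hassidim, and Lloyd [1], quantum algorithms have been designed for many learning tasks [2]. Gaussian process regression (GPR) [3] is a natural candidate, because its standard implementation takes time cubic in the number $M$ of training points.

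Zhao *et al.* [4] proposed a quantum algorithm for GPR that presupposes efficient simulation of the covariance matrix and efficient preparation of the kernel vector. Chen *et al.* [5] removed both assumptions for the squared exponential kernel. Their main result is that the predictive mean and variance can be estimated in time

$$
O\!\left[\kappa\left(\frac{MN}{\sqrt{P_k}}\,\log\frac{1}{N\delta}\,\log M\;\tau^{-3}+\operatorname{polylog}M\right)\right]. \tag{1}
$$

Here $N$ is the input dimension, $\kappa$ is the condition number, $P_k$ measures the length of the kernel vector, and $\delta,\tau$ are accuracies. Later algorithms use reduced-rank kernel approximations [6,7]. Lowe *et al.* [8] showed that, for independent and identically distributed data, $\kappa$ generally grows at least linearly in $M$.

The derivation of Eq. (1) has many stages. The kernel vector is built from truncated coherent states by amplitude estimation in superposition, a controlled rotation, and postselection. The matrix is inverted by density matrix exponentiation, phase estimation, and a second rotation and postselection. Swap tests and a sign-recovery procedure give the output.

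In this paper, the construction of the kernel vector and the inversion are replaced by one telescoping sum, Eq. (12). Apart from elementary circuit constructions, the only quantum result we quote is ordinary amplitude estimation, applied once for each predictor.

The argument draws on several known ideas. Representing the kernel by overlaps of feature states follows Ref. [5]. Closest to our approach, Zhang *et al.* [9] expressed a kernel prediction as an overlap involving the feature state of the test point, although they still inverted by density matrix exponentiation. Our encoding uses Fourier features [10] on an equispaced grid [11]. The two-reflection walk is Szegedy's [12], and matrix inversion by combinations of its powers is due to Childs *et al.* [13]. The benefit of working with a factor of a positive matrix appears in Ref. [14], and regularized regression has been treated by singular value transformation [15,16]. Our sum is a form of the generating function of the Chebyshev polynomials. What we add is the observation that this sum, started from the test point, is the GPR weight vector and has the right normalization to give Eq. (1). We therefore need neither a polynomial approximation theorem nor the theory of singular value transformation.

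Section II recalls GPR and states the result. Section III constructs the encoding. Section IV presents the algorithm with its runtime and error analysis, and Sec. V concludes.

## II. A REVIEW OF GAUSSIAN PROCESS REGRESSION

The input consists of $M\ge2$ training points $x_j\in\mathbb R^N$, their outputs $y\in\mathbb R^M$, a noise variance $\sigma^2\ge0$, and a test point $x_*$. The covariance matrix and the kernel vector are

$$
K_{jl}=e^{-\|x_j-x_l\|^2/2},\qquad (k_*)_j=e^{-\|x_j-x_*\|^2/2}.
$$

Put $A=K+\sigma^2I$. In terms of the weight vector $w=A^{-1}k_*$, the two predictors are [3]

$$
\bar f_*=y^Tw,\qquad V[f_*]=1-k_*^Tw. \tag{2}
$$

Cholesky factorization computes them in time $O(M^2N+M^3)$.

We are given numbers $0<\mu\le\Lambda$ such that the spectrum of $A$ lies in $[\mu,\Lambda]$, and we write

$$
\kappa=\frac{\Lambda}{\mu},\qquad P_k=\frac{\|k_*\|^2}{4M}.
$$

Reference [5] uses the same $P_k$ and assumes a known spectral interval for $K$. Shifting that interval by $\sigma^2$ cannot increase $\kappa$, so its case is included.

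Time counts one- and two-qubit gates with arbitrary angles, as in Ref. [5]. It also counts classical operations on real numbers, including elementary functions, at unit cost. The data are an ordinary classical list.

**Theorem.** *Under these assumptions, for every $0<\tau\le1$ a quantum algorithm estimates $\bar f_*$ within $\tau\|y\|\|w\|$ and $V[f_*]$ within $\tau\|k_*\|\|w\|$, with probability at least $2/3$, in time*

$$
O\!\left(\frac{\kappa MN}{\sqrt{P_k}}\,\log(MN)\;\tau^{-2}\log\frac2\tau\right). \tag{3}
$$

Reference [5] does not state an explicit final error bound. It obtains the predictors from the overlaps of $w/\|w\|$ with $y/\|y\|$ and $k_*/\|k_*\|$. The errors in the theorem correspond to a total error $\tau$ in these overlaps.

The bound (3) implies Eq. (1). Indeed, $\tau^{-2}\log(2/\tau)=O(\tau^{-3})$, and $\log(MN)=O(\log M)$ in the regime $N\le M$ considered in Ref. [5]. The implication holds for every $N$ when the encoding factor in Eq. (1) is read as $\log(N/\delta)$, as in Ref. [8].

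## III. DATA ENCODING

We use two elementary circuits. A multiplexed gate $\sum_{j=1}^m|j\rangle\langle j|\otimes V_j$, with given one-qubit gates $V_j$, takes time $O(m)$. One traverses the binary tree of labels depth first, with a work qubit at each level recording whether the label has the current prefix [17]. A state with $m$ given real amplitudes also takes time $O(m)$, since its qubits can be set one at a time by multiplexed rotations of sizes $1,2,4,\dots$ [18].

Let $0<\delta\le1/M$. We construct unit vectors $|\varphi_j\rangle$, for $j\in\{1,\dots,M,*\}$, whose overlaps are real and satisfy

$$
\left|\langle\varphi_j|\varphi_l\rangle-e^{-\|x_j-x_l\|^2/2}\right|\le\delta. \tag{4}
$$

The kernel is a product over coordinates, and so are the overlaps of product states. All factors have modulus at most one, so it suffices to treat one coordinate with error $\delta/N$.

Put $\gamma=\delta/(9N)$ and define $\ell>0$ by $e^{-\ell^2/2}=\gamma$. Sort the $M+1$ values of the coordinate, shorten every gap longer than $\ell$ to $\ell$, and call the new values $a_j$. Any kernel factor that changes lies in $[0,\gamma]$ both before and after. Every difference $t=a_l-a_j$ now satisfies $|t|\le M\ell$.

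With $L=(M+1)\ell$ and $h=2\pi/L$, Poisson summation gives

$$
\sum_{m\in\mathbb Z}e^{-(t+mL)^2/2}=\sum_{m\in\mathbb Z}p_me^{imht},\qquad p_m=\frac{h}{\sqrt{2\pi}}\,e^{-(mh)^2/2}. \tag{5}
$$

On the left, the terms with $m\ne0$ have $|t+mL|\ge|m|\ell$, so they total at most $2\gamma/(1-\gamma)\le3\gamma$. On the right, the $p_m$ with $|m|>D=\lceil\ell/h\rceil$ total at most the two-sided standard Gaussian tail beyond $\ell$, which is at most $\gamma$. Hence the real function $F(t)=\sum_{|m|\le D}p_me^{imht}$ is within $4\gamma$ of $e^{-t^2/2}$.

Encode $a_j$ as

$$
\sum_{|m|\le D}\sqrt{\frac{p_m}{F(0)}}\;e^{imha_j}|m\rangle. \tag{6}
$$

The overlaps of these states are $F(t)/F(0)$. Since $|F(t)|\le F(0)$, they differ from $F(t)$ by at most $|1-F(0)|\le4\gamma$. The total error is at most $9\gamma=\delta/N$, which proves Eq. (4).

To implement Eq. (6), first prepare the amplitudes, which do not depend on $j$, in time $O(D)=O(M\log(N/\delta))$. The phase factors over the $O(\log D)$ binary digits of $m$ in two's complement, and each digit needs one gate multiplexed over $j$. Because $\delta\le1/M$, we have $\log D=O(\log(N/\delta))$. Treating all $N$ coordinates gives a unitary

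$$
U:\ |j\rangle|0\rangle\mapsto|j\rangle|\varphi_j\rangle
\quad\text{in time }O(g),\qquad g=MN\log(N/\delta). \tag{7}
$$

The same bound covers the sorting and the preparation of $|\varphi_*\rangle$. It does not depend on the size of the coordinates.

## IV. QUANTUM ALGORITHM FOR GPR

Write $\tilde K_{jl}=\langle\varphi_j|\varphi_l\rangle$ and $\tilde k_j=\langle\varphi_j|\varphi_*\rangle$ for $1\le j,l\le M$. We first express $\tilde w=(\tilde K+sI)^{-1}\tilde k$, for any $s>0$, through the iterates of a single unitary. We then use this expression to estimate Eq. (2).

### A. Generating the weight vector

Let $|u\rangle=M^{-1/2}\sum_{j=1}^M|j\rangle$, and let $J$ be the isometry $|j\rangle\mapsto|j\rangle|\varphi_j\rangle$ on $\mathbb C^M$. Define two reflections, their product, and an initial state by

$$
R=I-2|u\rangle\langle u|\otimes I,\quad S=2JJ^\dagger-I,\quad G=RS,\quad |\psi\rangle=|u\rangle|\varphi_*\rangle. \tag{8}
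$$

The operator $S$ is a reflection about $|0\rangle$ in the second register, conjugated by $U$. Likewise, $R$ is obtained from the preparation of $|u\rangle$. Thus the Grover iterate $G$ takes time $O(g)$.

The definitions give $J^\dagger S=J^\dagger$ and $J^\dagger RJ=I-2\tilde K/M$. Therefore

$$
J^\dagger(G+G^{-1})=J^\dagger R(S+I)=2J^\dagger RJJ^\dagger=\left(2I-\frac{4\tilde K}{M}\right)J^\dagger. \tag{9}
$$

Since $R|\psi\rangle=-|\psi\rangle$, the vectors $v_n=J^\dagger G^n|\psi\rangle$ satisfy

$$
v_{n+1}+v_{n-1}=\left(2I-\frac{4\tilde K}{M}\right)v_n,\qquad v_0=-v_{-1}=\frac{\tilde k}{\sqrt M}. \tag{10}
$$

In particular, they are real.

Choose $q\in(0,1)$ with $q+q^{-1}-2=4s/M$, and put $d_n=v_n-qv_{n-1}$. Equation (10) becomes

$$
\frac4M(\tilde K+sI)\,q^nv_n=q^{n-1}d_n-q^nd_{n+1}. \tag{11}
$$

The right side telescopes, and $d_0=(1+q)\tilde k/\sqrt M$. For

$$
z=\sum_{n=0}^{T-1}c_nv_n,\qquad c_n=\frac{4q^{n+1}}{(1+q)\sqrt M},
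$$

we obtain the central identity

$$
(\tilde K+sI)\,z=\tilde k-\frac{q^T\sqrt M}{1+q}\,d_T. \tag{12}
$$

It remains to bound the last term. The matrix $\tilde K$ is positive semidefinite with trace $M$, so each eigenvalue has the form $M\sin^2\theta$. On its eigenspace, Eq. (10) is solved by

$$
v_n=\frac{\sin[(2n+1)\theta]}{\sin\theta}\,v_0,
$$

where the ratio is read as $2n+1$ at $\theta=0$. On this eigenspace $v_T-v_{T-1}=2\cos(2T\theta)v_0$, and the ratio for $v_{T-1}$ has modulus at most $2T$. Hence $d_T=(v_T-v_{T-1})+(1-q)v_{T-1}$ is $v_0$ times a scalar of modulus at most $2+2\xi$, where $\xi=(1-q)T$.

Apply $(\tilde K+sI)^{-1}$ to Eq. (12), one eigenspace at a time. Since $q^T(2+2\xi)\le e^{-\xi}(2+2\xi)\le4e^{-\xi/2}$, we find for $0<\varepsilon\le1$ that

$$
\|z-\tilde w\|\le\varepsilon\|\tilde w\|\qquad\text{when}\qquad T=\left\lceil\frac{2\ln(4/\varepsilon)}{1-q}\right\rceil. \tag{13}
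$$

### B. Estimating the two predictors

The following steps estimate $b^Tw$ for a given real unit vector $b$.

*Step B1.* Compute $k_*$ and $P_k$ classically, and set

$$
\varepsilon=\frac\tau6,\qquad s=\sigma^2+\varepsilon\mu,\qquad \delta=\frac{\varepsilon\sqrt{P_k}}{\kappa M}. \tag{14}
$$

Here $\delta\le1/M$ because $P_k\le1/4$. These choices determine $q$, $T$, the $c_n$, and $C=\sum_{n<T}c_n$.

*Step B2.* With a counter and a control qubit, prepare

$$
\sum_{n=0}^{T-1}\sqrt{\frac{c_n}{C}}\,|n\rangle\otimes\frac{|0\rangle\otimes J|b\rangle+|1\rangle\otimes|\psi\rangle}{\sqrt2}.
$$

*Step B3.* Apply $G^n$ when the counter holds $n$ and the control qubit is $1$. Then apply a Hadamard gate to the control qubit. Its probability of reading $0$ is

$$
p=\frac12+\frac12\operatorname{Re}\sum_{n<T}\frac{c_n}{C}\langle b|J^\dagger G^n|\psi\rangle=\frac12+\frac{b^Tz}{2C}. \tag{15}
$$

*Step B4.* Use amplitude estimation to find $\hat p$ within

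$$
\eta=\frac{\varepsilon\|k_*\|}{2\Lambda C}
$$

of $p$, and return $E_b=C(2\hat p-1)$.

We use amplitude estimation in the following form [19, Theorem 12]. For a unitary circuit of $r$ gates and $0<\eta\le1$, the probability that a specified output qubit reads $0$ can be estimated within $\eta$, with success probability at least $0.9$, in time $O(r/\eta)$. Section IV D verifies that $\eta\le1$.

Run the steps twice. For $b=y/\|y\|$, report $\|y\|E_b$ as the mean; if $y=0$, the mean is zero. For $b=k_*/\|k_*\|$, report $1-\|k_*\|E_b$ as the variance. Equation (15) is linear in $b^Tz$, so the sign of the mean needs no separate treatment.

### C. Runtime analysis

Table I lists the costs. In step B3, the counter digit of weight $2^m$ controls $2^m$ copies of $G$, for fewer than $2T$ copies in all. The controls cost only a constant factor.

TABLE I. Cost of the four steps, with $g$ as in Eq. (7).

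| Step | Time |
|---|---|
| B1 | $O(MN+T)$ |
| B2 | $O(T+g)$ |
| B3 | $O(Tg)$ |
| B4, including its calls to B2 and B3 | $O(Tg/\eta)$ |

Summing the geometric series gives $C\le4q/[(1-q)\sqrt M]$. Also $T\le3\ln(4/\varepsilon)/(1-q)$ and $(1-q)^2/q=4s/M$. Together these give $CT\le3\ln(4/\varepsilon)\sqrt M/s$. Since $s\ge\varepsilon\mu$,

$$
\frac T\eta=\frac{2\Lambda CT}{\varepsilon\|k_*\|}\le\frac{3\kappa}{\sqrt{P_k}}\,\frac{\ln(4/\varepsilon)}{\varepsilon^2}. \tag{16}
$$

Multiplication by $g$ yields Eq. (3) with $\log(N/\delta)$ in place of $\log(MN)$.

If $\kappa/(\tau\sqrt{P_k})\le M^2$, then $N/\delta\le6NM^3$, and Eq. (3) follows. Otherwise the expression in Eq. (3) is at least of order $M^3N$, and we compute the predictors exactly by Cholesky factorization within that time.

### D. Error analysis

The diagonal entries of $A$ are at least one, so $\Lambda\ge1$. Moreover, $\|k_*\|\le\Lambda\|w\|$. Equations (4) and (14) therefore give

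$$
\|\tilde K-K\|\le M\delta\le\varepsilon\mu,\qquad
\|\tilde k-k_*\|\le\sqrt M\delta\le\varepsilon\mu\|w\|,
$$

where the matrix norm is the operator norm. Thus $\tilde A=\tilde K+sI$ satisfies $0\preceq\tilde A-A\preceq2\varepsilon\mu I$. In particular $\|\tilde A^{-1}\|\le1/\mu$, and

$$
\|\tilde w-w\|=\left\|\tilde A^{-1}\left[\tilde k-k_*-(\tilde A-A)w\right]\right\|\le3\varepsilon\|w\|. \tag{17}
$$

Hence $\|\tilde w\|\le2\|w\|$, and Eq. (13) gives $\|z-w\|\le5\varepsilon\|w\|$.

Each $v_n$ has norm at most one, and $\varepsilon\le1/6$. It follows that

$$
C\ge\|z\|\ge(1-5\varepsilon)\|w\|\ge\varepsilon\|k_*\|/\Lambda.
$$

So $\eta\le1/2$, as step B4 requires.

When amplitude estimation succeeds, Eq. (15) gives $|E_b-b^Tz|\le2C\eta\le\varepsilon\|w\|$. Altogether,

$$
|E_b-b^Tw|\le6\varepsilon\|w\|=\tau\|w\|. \tag{18}
$$

Both runs succeed with probability at least $0.8$. By Eq. (2), multiplying Eq. (18) by $\|y\|$ or $\|k_*\|$ gives the two error bounds. This proves the theorem. ∎

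## V. CONCLUSION

For the squared exponential kernel with known spectral bounds, the runtime of Ref. [5] follows from a three-term recurrence, a geometric series, and amplitude estimation. The two intermediate objects of that work are also available. The state $|k_*\rangle$ is prepared exactly in time $O(MN)$ from its classically computed entries, and the first register of $J|u\rangle$ has density matrix $\tilde K/M$.

If $N$, $\kappa$, $1/P_k$, and $1/\tau$ are polylogarithmic in $M$, Eq. (3) is nearly linear in $M$. This is the acceleration over the cubic Cholesky method described in the runtime analysis of Ref. [5]. Neither Eq. (1) nor Eq. (3) gives an exponential speedup.

That regime is restrictive for both bounds. Positivity of the Gram matrix of all $M+1$ points gives $k_*k_*^T\preceq K$, so $\|k_*\|^2\le\Lambda$. Since $\mu\le1+\sigma^2$, it follows that $\kappa/P_k\ge4M/(1+\sigma^2)$. The parameters $\kappa$ and $1/P_k$ can therefore both be polylogarithmic only when the noise is strong.

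Section IV A uses nothing about the feature states beyond their overlaps and the cost of preparing them. The same identity thus applies to any real kernel given by overlaps of preparable unit vectors.

---

[1] A. W. Harrow, A. Hassidim, and S. Lloyd, Phys. Rev. Lett. **103**, 150502 (2009).

[2] J. Biamonte, P. Wittek, N. Pancotti, P. Rebentrost, N. Wiebe, and S. Lloyd, Nature (London) **549**, 195 (2017).

[3] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning* (MIT Press, Cambridge, MA, 2006).

[4] Z. Zhao, J. K. Fitzsimons, and J. F. Fitzsimons, Phys. Rev. A **99**, 052331 (2019).

[5] M.-H. Chen, C.-H. Yu, J.-L. Gao, K. Yu, S. Lin, G.-D. Guo, and J. Li, Phys. Rev. A **106**, 012406 (2022).

[6] A. Farooq, C. A. Galvis-Florez, and S. Särkkä, arXiv:2402.00544.

[7] C. A. Galvis-Florez, A. Farooq, and S. Särkkä, arXiv:2507.22629.

[8] D. Lowe, M. S. Kim, and R. Bondesan, arXiv:2505.22502.

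[9] D.-B. Zhang, S.-L. Zhu, and Z. D. Wang, arXiv:1906.03388.

[10] A. Rahimi and B. Recht, in *Advances in Neural Information Processing Systems 20* (2007).

[11] A. Barnett, P. Greengard, and M. Rachh, arXiv:2305.11065.

[12] M. Szegedy, in *Proceedings of the 45th IEEE Symposium on Foundations of Computer Science* (2004), p. 32.

[13] A. M. Childs, R. Kothari, and R. D. Somma, SIAM J. Comput. **46**, 1920 (2017).

[14] D. Orsucci and V. Dunjko, arXiv:2101.11868.

[15] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, in *Proceedings of the 51st ACM Symposium on Theory of Computing* (2019), p. 193.

[16] S. Chakraborty, A. Morolia, and A. Peduri, arXiv:2206.13143.

[17] R. Babbush *et al.*, Phys. Rev. X **8**, 041015 (2018).

[18] V. V. Shende, S. S. Bullock, and I. L. Markov, IEEE Trans. Comput.-Aided Des. **25**, 1000 (2006).

[19] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Contemp. Math. **305**, 53 (2002).
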